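\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On Explicit Codes for Downlink Massive Random Access under Arbitrary User Activity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In downlink massive random access (DMRA), one broadcast string delivers a $q$-ary message to each of $k$ active users out of $n$. For independent uniform messages, random codebooks and greedy covering arrays keep the overhead below $1+\log_2 e$ bits. However, these codebooks have exponential size, and for a fixed codebook the guarantee is an average over the set of active users. We remove both drawbacks. For fixed $q$, all sufficiently large $k$, and $k\le n\le 2^{2^{k^{1/15}}}$, we construct a deterministic code, with encoding and decoding time polynomial in $k$ and $\log n$, whose expected overhead is below $1.6$ bits for \emph{every} set of $k$ active users. If the active set is uniformly random, the upper limit on $n$ is not needed. For the same range of $(n,k,q)$ and $2^{-k^{1/15}}\le\epsilon\le 1/2$, the method gives explicit sample spaces of size at most $q^k/\epsilon^2$ that are $k$-wise independent up to total variation distance $\epsilon$.
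\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a base station that serves $n$ users and holds one symbol, from an alphabet of size $q$, for each of $k$ active ones. It broadcasts a single binary string. Each active user has to extract its own symbol from this string without knowing who else is active. This is the downlink massive random access (DMRA) problem. When the symbols are independent and uniform, the payload is $k\log q$ bits, and anything spent beyond that is overhead.\footnote{We write $\log$ for the base-$2$ logarithm and $\ln$ for the natural logarithm.}

Song, Attiah and Yu \cite{song} showed that the overhead need not grow with $n$. The base station scans a random list of length-$n$ vectors and sends the index of the first one that agrees with the messages at the active positions. This index is geometric with mean $q^k$, so its entropy is at most $k\log q+\log e$. Liao and Zhang \cite{liao} replaced the random list by a greedily built covering array, and proved that the overhead stays below $1+\log e\approx 2.44$ bits. They left open how to avoid the cost of building, storing and searching an array with at least $q^k$ rows.

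A second gap separates these deterministic codes from random ones. If the list is drawn from common randomness, then the bound holds for each active set separately. For the fixed codebooks of \cite{song,liao}, it is proved only on average over a uniformly random active set. It therefore says nothing about a particular group of devices that tend to wake up together.

Can one fixed, efficiently computable code do the work of a shared random codebook? The usual route to efficiency is to assign a linear equation to every user and to broadcast a solution of the active equations. With a fixed assignment and a large population, some active sets yield systems of deficient rank. One can let the assignment depend on a seed, but then the seed has to be sent, and its length grows with $k$ and $n$.

The following idea recovers the cost of the seed. Suppose that there are $N$ seeds, each offering $q^k$ vectors, one of which agrees with the given messages. Give each of the $Nq^k$ vectors a priority in $[0,1]$, and list the vectors by increasing priority. If the $N$ agreeing vectors have independent uniform priorities, then the smallest of these is about $1/N$. The first agreeing vector thus appears at an index of about $q^k$, however large $N$ is. Two things have to be arranged. The priorities must be nearly independent for every active set, although the messages are the only source of randomness. The encoder must also be able to go through all the agreeing vectors in polynomial time.

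In this work we arrange both. Let $q$ be fixed, let $k$ be sufficiently large, and let $k\le n\le 2^{2^{k^{1/15}}}$. We obtain the following results.
\begin{itemize}
\item There is a deterministic polynomial-time DMRA code whose expected overhead, for independent uniform messages, is below $1.6$ bits for every active set (Theorem~\ref{thm:main}). It uses neither common randomness nor a stored codebook. For a uniformly random active set, as in \cite{liao}, the bound extends to all $n\ge k$ (Corollary~\ref{cor:uniform}).
\item For $2^{-k^{1/15}}\le\epsilon\le1/2$, there is an explicit array with $n$ columns and at most $q^k/\epsilon^2$ rows, in which any $k$ columns are within total variation distance $\epsilon$ of uniform (Theorem~\ref{thm:space}). For fixed $\epsilon$ this size is optimal up to a constant factor. The classical binary construction \cite{aghp} is larger by a factor of about $(k\log n)^2$.
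\end{itemize}
Some doubly exponential limit on $n$ is unavoidable: bounded overhead for every active set forces $\log\log n\le k\log q+O(1)$ (Proposition~\ref{prop:limit}). The results are asymptotic, and the polynomials bounding the running time have large degree.

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:pro} sets up the problem. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:cons} derives the other results, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Works}\label{sec:rel}

The problem comes from massive access, while the closest constructions and the tools come from the theory of covering arrays and pseudorandomness.

\subsection{Massive Access}

The DMRA model of \cite{song} builds on work on collision-free scheduling \cite{kang}. In a sequel to \cite{liao}, Liao and Zhang \cite{liao2} obtain efficient codes without overhead by bundling about $\log_q n$ messages per user and applying Reed--Solomon interpolation. Here each user receives a single symbol from a fixed alphabet. The principle that the randomness of a message can pay for addressing doubly exponentially many receivers goes back, for one active receiver, to Han and Verd\'u \cite{han}.

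The same coding task arises for memories with defective cells \cite{kt} and for retrieval data structures \cite{dp,porat}. The linear-algebraic schemes of \cite{dp,porat} are efficient, but they rely on random hash functions, which must be either shared in advance or described within the output. The dual task is erasure correction when the erasure pattern is arbitrary but independent of the codeword. Explicit codes approaching capacity on such oblivious channels were given in \cite{gs}, and small families of linear erasure codes in \cite{cheraghchi,ccs}. These works concern the rate, whereas we need a loss of a bounded number of bits.

\subsection{Covering Arrays and Pseudorandomness}

Naor, Schulman and Srinivasan \cite{nss} construct binary covering arrays with $2^kk^{O(\log k)}\log n$ rows. Used for DMRA, these serve all active sets and all messages, with overhead $O(\log^2k)+\log\log n$. Almost $k$-wise independent sample spaces \cite{nn} cover most messages on every active set. For total variation distance $\epsilon$, explicit binary spaces of size about $2^k(k\log n/\epsilon)^2$ are given in \cite{aghp}, and the small-bias sets of \cite{tashma} yield size $2^{k+o(k)}\epsilon^{-2-o(1)}\log n$. We are not aware of an earlier explicit construction of size $O(2^k)$ for small fixed $\epsilon$, even when $n=k^2$.

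Several known ideas enter our proof. Lemma~\ref{lem:nested} combines the lossless condenser of Guruswami, Umans and Vadhan \cite{guv}, its linear form and the duality used by Cheraghchi \cite{cheraghchi}, and the standard device of repeated extraction \cite{wz}. Taking a seed from a small sample of the data is the idea of Gabizon, Raz and Shaltiel \cite{grs}. Selecting the candidate of least priority is akin to the Poisson functional representation \cite{li}. Finally, Lemma~\ref{lem:priority} is a form of non-malleable extraction against affine tampering, a notion studied by Chattopadhyay and Li \cite{cl}. Its bit-by-bit use of a label follows correlation breakers with advice \cite{cohen,cgl}. We give a direct construction with the properties needed here.

\section{Problem Formulation}\label{sec:pro}

The \textbf{active set} is a subset $S$ of $[n]=\{1,\ldots,n\}$ with $|S|=k$. No distribution is imposed on it.

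The \textbf{message vector} $W=(W_u)_{u\in S}$ is uniform on $\Q^S$, where $\Q$ is an alphabet of size $q$.

\textbf{Encoding:} The encoder maps each pair $(S,w)$ to a codeword $c(S,w)$ in a prefix-free set of binary strings. Its length is denoted by $\ell(S,w)$.

\textbf{Decoding:} User $u$ has a decoder $f_u$. We require $f_u(c(S,w))=w_u$ for all $S$, all $w$ and all $u\in S$.

The performance on the active set $S$ is measured by
\begin{equation}
\bar\ell(S)=\E[\ell(S,W)],
\end{equation}
where the expectation is over the messages only. The quantity studied in \cite{liao} is the average of $\bar\ell(S)$ over all $S$. A bound on $\max_S\bar\ell(S)$ applies to every distribution of user activity, known or unknown, as long as the messages are uniform given $S$.

A family of codes is \textbf{explicit} if the encoder and the decoders are deterministic algorithms that, given $n$, $k$ and their inputs, run in time polynomial in $k$ and $\log n$. This is the meaning of ``polynomial time'' below, and it includes all preprocessing.

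Write $q=p_1\cdots p_\omega$ as a product of primes, with repetitions, and identify $\Q$ with $\F_{p_1}\times\cdots\times\F_{p_\omega}$. Linear maps, affine maps and affine subspaces over $\Q$ are understood componentwise, and a bound on a codimension refers to each component. We identify $\Q^r$ with $\{0,\ldots,q^r-1\}$ when convenient.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $q\ge2$ and $0<\epsilon\le1/100$. For all sufficiently large $k$ and all $n$ with $k\le n\le 2^{2^{k^{1/15}}}$, there is an explicit DMRA code such that, for every active set $S$ and uniform $W$,
\begin{align}
\bar\ell(S)&<k\log q+1.6,\label{eq:length}\\
H(c(S,W))&<k\log q+\log e+2\epsilon.\label{eq:entropy}
\end{align}
The threshold on $k$ and the polynomial bounding the running time depend on $q$ and $\epsilon$.
\end{theorem}

Put $\lambda=\lceil\log k+\log\log n\rceil$. Then $\lambda=O(k^{1/15})$, and a set of size $2^{O(\lambda)}$ can be searched in polynomial time. Unless stated otherwise, implied constants in this section depend on $q$ and $\epsilon$.

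We will use short fingerprints of the users. Let $\pi_u$ be the polynomial over $\F_2$ whose coefficients are the binary digits of $u-1$. Its degree is less than $\log n$. Hence, for every $S$ and uniform $\xi\in\F_{2^{4\lambda}}$,
\begin{equation}\label{eq:finger}
\Pr\{\text{the values }\pi_u(\xi),\ u\in S,\text{ are not all distinct}\}\le k^22^{-4\lambda}\log n\le k^{-2}.
\end{equation}

The proof rests on two lemmas. The first one supplies the vectors from which the encoder chooses.

\begin{lemma}\label{lem:list}
Under the assumptions of Theorem~\ref{thm:main}, there are an integer $d$ with $0\le k-d=O(\lambda^2)$, a set of labels $\Sigma=\{0,\ldots,|\Sigma|-1\}$, and affine maps $\Phi_\sigma:\Q^d\to\Q^n$ for $\sigma\in\Sigma$, such that $N=|\Sigma|q^{d-k}$ is an integer with $k\le N\le2^{O(\lambda)}$. For every active set $S$, certain labels are designated as good, and the following hold.
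\begin{enumerate}
\item[(a)] If $\sigma$ is good, then $x\mapsto\Phi_\sigma(x)|_S$ is injective. We say that a good label $\sigma$ fits $w\in\Q^S$ if $w$ has a preimage under this map, and we denote the preimage by $x_\sigma(w)$.
\item[(b)] The number $N(w)$ of good labels that fit $w$ is at most $N$, and $\Pr\{N(W)<(1-\epsilon)N\}=O(k^{-3})$.
\item[(c)] Given $(S,w)$, these labels and their preimages can be listed in polynomial time. Given $(\sigma,x,u)$, the $u$-th coordinate of $\Phi_\sigma(x)$ can be computed in polynomial time.
\end{enumerate}
\end{lemma}

The second one supplies the priorities. It allows arbitrary affine relations among its inputs, which may even coincide. This is what lets it apply to every active set.

\begin{lemma}\label{lem:priority}
Let $h,t,r,\mu,d\ge1$ and $\nu\ge0$ be integers with
\begin{equation}\label{eq:conditions}
\mu\ge\nu+tr,\qquad 400\,t^2h^4\mu^3\le d\le2^\mu.
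\end{equation}
There are functions $P_\sigma:\Q^d\to\Q^r$, $\sigma\in\{0,1\}^h$, with the following properties.
\begin{enumerate}
\item[(a)] The map $x\mapsto(P_\sigma(x),x_1,\ldots,x_{d-r})$ is a bijection of $\Q^d$. It can be computed and inverted in time polynomial in $d$.
\item[(b)] Let $i\le t$, and let $X_1,\ldots,X_i$ be affine functions of a uniform point of an affine space. Suppose that each $X_j$ is uniform on an affine subspace of $\Q^d$ of codimension at most $\nu$. If $\sigma_1,\ldots,\sigma_i$ are distinct, then $(P_{\sigma_1}(X_1),\ldots,P_{\sigma_i}(X_i))$ is within total variation distance $\eta=\omega th2^{-\mu}$ of uniform.
\end{enumerate}
\end{lemma}

We first deduce the theorem, and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $d$, $\Sigma$ and $N$ from Lemma~\ref{lem:list}. Write the labels in binary with $h=\lceil\log|\Sigma|\rceil=O(\lambda^2)$ digits. Let $r=O(\lambda)$ be the least integer with $q^r\ge k^3N$, and put
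\begin{equation}
t=2\lceil30\ln k\rceil,\qquad\nu=t(k-d),\qquad\mu=C_0t\lambda^2.
\end{equation}
For a large enough integer constant $C_0$ we have $\mu\ge\nu+tr$, $d\le 2^\mu$ and $\eta(N+1)^t\le k^{-3}$. Moreover,
\begin{equation}
t^2h^4\mu^3=O(t^5\lambda^{14})=O(k^{14/15}\log^5k)=o(d).
\end{equation}
So Lemma~\ref{lem:priority} applies when $k$ is large.

\emph{The array.} There is one row for each triple $(v,\sigma,x^\circ)\in\Q^r\times\Sigma\times\Q^{d-r}$. This row is $\Phi_\sigma(x)$, where $x$ is the unique vector that starts with $x^\circ$ and has $P_\sigma(x)=v$. We call $v$ the priority of the row, and number the rows $1,2,\ldots$ in lexicographic order of the triples. If $\theta\in[0,1]$ is a multiple of $q^{-r}$, then the rows of priority less than $\theta q^r$ are exactly the first
\begin{equation}\label{eq:rows}
\theta q^r|\Sigma|q^{d-r}=\theta Nq^k
\end{equation}
rows. Any entry can be computed in polynomial time from its row and column numbers.

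Given $(S,w)$, the encoder lists the good labels that fit $w$. Each yields a row $\Phi_\sigma(x_\sigma(w))$ that agrees with $w$ on $S$. Let $g=g(S,w)$ be the least of the numbers of these rows, with $g=\infty$ if the list is empty.

\emph{The distribution of the index.} Fix $S$ and $\theta$. Let $Z$ be the number of good labels $\sigma$ that fit $W$ and satisfy $P_\sigma(x_\sigma(W))<\theta q^r$.

For a good label $\sigma$, the vectors $w$ that it fits form an affine subspace of $\Q^S$ of codimension $k-d$. The map $x_\sigma$ is an affine bijection from this subspace onto $\Q^d$. Take $i\le t$ distinct good labels, and condition on the event that all of them fit $W$, assuming that it is possible. Then $W$ is uniform on the intersection of $i$ such subspaces. Each of the $i$ preimages is thus uniform on an affine subspace of codimension at most $\nu$. By Lemma~\ref{lem:priority}(b), the conditional probability that all $i$ priorities are below $\theta q^r$ is within $\eta$ of $\theta^i$. Summing over all sets of $i$ good labels gives
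\begin{equation}\label{eq:moments}
\left|\E\binom Zi-\theta^i\,\E\binom{N(W)}i\right|\le\eta\binom Ni,\qquad 0\le i\le t.
\end{equation}
Since $t$ is even, the Bonferroni inequalities yield
\begin{align}
\Pr\{Z=0\}&\le\sum_{i=0}^t(-1)^i\,\E\binom Zi\nonumber\\
&\le\E\sum_{i=0}^t(-\theta)^i\binom{N(W)}i+\eta(N+1)^t\nonumber\\
&\le\E\big[(1-\theta)^{N(W)}\big]+\frac{(\theta N)^{t+1}}{(t+1)!}+k^{-3}.
\end{align}
By Lemma~\ref{lem:list}(b), the first term is at most $e^{-(1-\epsilon)\theta N}+O(k^{-3})$. If $\theta N\le6\ln k$, the second term is at most $(e/10)^{t+1}\le k^{-3}$. By (\ref{eq:rows}), $Z\ge1$ implies $g\le\theta Nq^k$. The possible values of $\theta N$ are at most $k^{-3}$ apart. We conclude that
\begin{equation}\label{eq:tail}
\Pr\{g>\Lambda q^k\}\le e^{-(1-\epsilon)\Lambda}+O(k^{-3})
\end{equation}
for $0\le\Lambda\le6\ln k$, uniformly in $S$. At $\Lambda=6\ln k$ the right side is $O(k^{-3})$, so (\ref{eq:tail}) holds for all $\Lambda\ge0$.

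\emph{The codewords.} We use a truncated Golomb code \cite{golomb}. Put $m=\lfloor k\log q\rfloor$, $J=\lceil g/2^m\rceil$ and $J_0=\lceil12\ln k\rceil$. If $J\le J_0$, the codeword consists of $J-1$ ones, a zero, and the $m$ bits of $(g-1)\bmod2^m$. User $u$ recovers $g$ and outputs the $u$-th entry of row $g$.

Otherwise the encoder \emph{escapes}. It searches for a $\xi$ that gives distinct fingerprints on $S$, which exists by (\ref{eq:finger}). It sends $J_0$ ones, then $\xi$, and then the $k$ pairs $(\pi_u(\xi),w_u)$. Each user looks up its own fingerprint. Escape codewords have a common length $O(k\lambda)$, and by (\ref{eq:tail}) they occur with probability $O(k^{-3})$. The code is prefix-free, explicit and always correct.

Let $\chi=2^m/q^k\in(1/2,1]$. We use (\ref{eq:tail}) and the inequality $1/(1-e^{-x})\le1/x+1/2+x/12$ for $x>0$ to get
\begin{align}
\bar\ell(S)&\le m+\sum_{j=0}^{J_0-1}\Pr\{g>j2^m\}+o(1)\nonumber\\
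&\le m+\frac1{1-e^{-(1-\epsilon)\chi}}+o(1)\nonumber\\
&\le k\log q+\left[\log\chi+\frac1{(1-\epsilon)\chi}+\frac12+\frac\chi{12}\right]+o(1).\label{eq:final}
\end{align}
The bracket is convex in $\ln\chi$. It is below $1.563$ at $\chi=1/2$ and below $1.594$ at $\chi=1$. This proves (\ref{eq:length}).

Finally, integrating (\ref{eq:tail}) over $0\le\Lambda\le J_0$ shows that the mean of $g$, given that there is no escape, is at most $(1+o(1))q^k/(1-\epsilon)$. A positive integer random variable of mean $M$ has entropy at most $\log(eM)$. The escape indicator and the escape codewords contribute $o(1)$ to the entropy. As $-\log(1-\epsilon)<1.5\epsilon$, this proves (\ref{eq:entropy}).
\end{proof}

\subsection{Independent Priorities}

\begin{proof}[Proof of Lemma~\ref{lem:priority}]
We define $P_\sigma$ separately on each component of $\Q$. The components are independent in (b), so it suffices to work over one field $\F_p$ and to prove the bound $th2^{-\mu}$. Put
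\begin{equation}
m_i=r+3\mu(h-i)\quad(0\le i\le h),\qquad L_0=t(h+2)m_0,\qquad L_1=2tm_0L_0.
\end{equation}
Then $\mu<m_0\le4\mu h$, and (\ref{eq:conditions}) gives $L_1m_0+r\le d$.

Given $x\in\F_p^d$, we compute states $\zeta_i\in\F_p^{m_i}$ in rounds $i=0,\ldots,h$. The state $\zeta_0$ consists of the first $m_0$ coordinates of $x$. In round $i\ge1$, let $L=L_0$ if the $i$-th bit of $\sigma$ is $0$, and $L=L_1$ if it is $1$. We call the round short or long accordingly. Identify $\F_p^{m_{i-1}}$ with the field of order $p^{m_{i-1}}$, and read the first $Lm_{i-1}$ coordinates of $x$ as field elements $c_0,\ldots,c_{L-1}$. Define
\begin{equation}\label{eq:state}
\zeta_i=\text{the first $m_i$ coordinates of }\sum_{j=0}^{L-1}c_j\zeta_{i-1}^{\,j}.
\end{equation}
The tail of $x$ is the vector of its last $r$ coordinates, and $P_\sigma(x)$ is the sum of $\zeta_h$ and the tail. The states do not depend on the tail, and fields of fixed characteristic can be constructed in deterministic polynomial time \cite{shoup}. This gives (a).

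For a fixed value of $\zeta_{i-1}$, equation (\ref{eq:state}) defines $m_i$ linear functionals of $x$. We need the following property.
\begin{quote}
$(*)$ If $U$ is a space of linear functionals on $\F_p^d$ with $\dim U<L$, then these $m_i$ functionals are linearly independent modulo $U$ for all but at most $dp^{m_i}$ values of $\zeta_{i-1}$.
\end{quote}
Indeed, a nontrivial linear combination of them has the form $x\mapsto\mathrm{Tr}(a\sum_jc_j\zeta_{i-1}^{\,j})$, where $a$ ranges over a fixed set of $p^{m_i}-1$ nonzero field elements. For fixed $a$, any $L$ distinct values of $\zeta_{i-1}$ give linearly independent functionals, by the Vandermonde determinant. So fewer than $L\le d$ values give a functional in $U$, and $(*)$ follows.

We turn to (b). Let $Y$ be the uniform point of which the inputs $X_j$ are affine functions. Number the inputs so that $\sigma_1$ has the largest Hamming weight. We show that replacing $P_{\sigma_1}(X_1)$ by an independent uniform vector changes the joint distribution by at most $h2^{-\mu}$. Induction on the number of inputs then proves (b).

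Write $\zeta_{j,i}$ for the state of input $j$ in round $i$. Let $J_i$ be the set of those $j$ for which some round among $1,\ldots,i$ is long for input $1$ and short for input $j$. Thus $J_0$ is empty. By the choice of $\sigma_1$, the set $J_h$ contains every $j\ne1$. Let the history $\mathcal H_i$ consist of
\begin{itemize}
\item the tails of all inputs;
\item the states of all inputs in the rounds before round $i$;
\item the states $\zeta_{j,i}$ with $j\in J_i$.
\end{itemize}
Each state is an affine function of $Y$ once the preceding state of the same input is fixed. Hence each value of $\mathcal H_i$ is specified by a system of affine equations in $Y$. Given this value, $Y$ is uniform on the solution set, and $\zeta_{1,i}$ is an affine function of $Y$.

For $i\ge1$, call a value of $\mathcal H_i$ \emph{fresh} if $\zeta_{1,i}$ is uniform given that value. Call every value of $\mathcal H_0$ fresh. Given $\mathcal H_0$, the input $X_1$ is uniform on an affine subspace of codimension at most $\nu+tr\le\mu$. So for every $i\ge0$, given a fresh value of $\mathcal H_i$, no value of $\zeta_{1,i}$ has probability above $p^{\mu-m_i}$.

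Fix $i<h$ and a fresh value of $\mathcal H_i$. Let $R$ be the space of linear functionals of $Y$ spanned by the linear parts of
\begin{itemize}
\item the tails of all inputs, and their states in rounds $0,\ldots,i$;
\item the states $\zeta_{j,i+1}$ with $j\in J_i$;
\item the first $L_0m_0$ coordinates of all inputs, if round $i+1$ is long for input $1$.
\end{itemize}
The space $R$ is determined by $\mathcal H_i$. Whatever value $\mathcal H_{i+1}$ takes, $R$ contains the linear parts of the equations specifying it. This is clear except for the states $\zeta_{j,i+1}$ with $j\in J_{i+1}\setminus J_i$. For such $j$, round $i+1$ is short for input $j$ and long for input $1$, so the third item covers them.

Let $U$ be the space of functionals $\varphi$ on $\F_p^d$ for which the linear part of $\varphi\circ X_1$ lies in $R$. Then $\dim U\le\nu+\dim R$. If round $i+1$ is short for input $1$, this gives
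\begin{equation}
\dim U\le\nu+tr+t(h+1)m_0<L_0.
\end{equation}
If it is long, then $\dim U<L_0+tL_0m_0\le L_1$. In both cases $(*)$ applies. The conditional probability that $\zeta_{1,i}$ is one of the exceptional values is at most
\begin{equation}
dp^{m_{i+1}}\cdot p^{\mu-m_i}=dp^{-2\mu}\le2^{-\mu}.
\end{equation}
If it is not exceptional, then the linear parts of the coordinates of $\zeta_{1,i+1}$ are independent modulo $R$, and so $\mathcal H_{i+1}$ is fresh.

It follows that $\mathcal H_h$ is fresh with probability at least $1-h2^{-\mu}$. This history determines the tail of $X_1$ and all $P_{\sigma_j}(X_j)$ with $j\ne1$. Given a fresh value of it, $P_{\sigma_1}(X_1)$ is uniform, as required.
\end{proof}

\subsection{Listing the Candidates}

We begin with a seeded family of nested linear codes.

\begin{lemma}\label{lem:nested}
Let $n\ge4$ and $0<\delta\le1/2$, and let $0\le k_-\le k_+$ be integers with $k_+\ge\max\{2,\log\log n\}$. There are integers $0\le a\le k_-$ and $b\ge k_+$, a seed set $\Omega=\{0,\ldots,|\Omega|-1\}$, and linear maps $G_\rho:\Q^a\times\Q^{b-a}\to\Q^n$ for $\rho\in\Omega$, with
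\begin{align}
b-a&=O\big(k_+-k_-+\log(k_+/\delta)+\log\log n\big),\label{eq:gap}\\
\log|\Omega|&=O\big(\log k_+\cdot\log(k_+/\delta)+\log\log n\big).\label{eq:seed}
\end{align}
For every $T\subseteq[n]$ with $k_-\le|T|\le k_+$, all but a fraction $\delta$ of the seeds succeed on $T$. This means that $(x,y)\mapsto G_\rho(x,y)|_T$ is onto $\Q^T$ and that $x\mapsto G_\rho(x,0)|_T$ is injective. The coefficients of any one coordinate of $G_\rho$ can be computed in time polynomial in $k_+$, $\log n$ and $\log(1/\delta)$. The implied constants depend only on $q$.
\end{lemma}

\begin{proof}
We treat each component $\F_p$ with its own seed. The dimensions below do not depend on $p$. Put $\delta'=\delta/(2\omega\lceil\log k_+\rceil)$.

We use the following result \cite[Theorem 3.3]{guv}. Let $\psi$ be an irreducible polynomial of degree $D$ over $\F_Q$, and let $\mathcal K$ be a set of at most $M^j$ polynomials over $\F_Q$ of degree less than $D$. Then the tuples
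\begin{equation}\label{eq:guv}
\big(z,\ f(z),\ (f^M\bmod\psi)(z),\ \ldots,\ (f^{M^{j-1}}\bmod\psi)(z)\big),\qquad f\in\mathcal K,\ z\in\F_Q,
\end{equation}
take at least $(Q-(D-1)(M-1)j)|\mathcal K|$ distinct values.

Given $1\le\alpha\le D$, take $e_D=\lceil\log(2D^2/\delta')\rceil$, $M=p^{2e_D}$, $Q=p^{3e_D}$ and $j=\lceil\alpha/(2e_D)\rceil$. For a fixed seed $z$, the last $j$ entries of (\ref{eq:guv}) are $\F_p$-linear in $f$. A linear map that is not injective on a subspace at least halves its size. Restricting to polynomials with coefficients in $\F_p$, we obtain a \emph{condenser}: a seeded linear map
\begin{equation}
\F_p^D\to\F_p^{\lfloor3\alpha/2\rfloor+3e_D}
\end{equation}
which is injective on any given subspace of dimension at most $\alpha$, except with probability $2DMj/Q\le\delta'$. Its seed has $O(e_D)$ bits, and it is computable in time polynomial in $D$ and $e_D$ \cite{shoup}. For $\alpha=0$ the zero map will do.

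Identify the users with distinct elements of the field of order $p^{\lceil\log n\rceil}$. Let $V$ be the space of polynomials over this field of degree less than $k_+$, viewed as an $\F_p$-space of dimension $D_0=k_+\lceil\log n\rceil$. A polynomial $f$ represents the word $(\mathrm{Tr}\,f(u))_{u\in[n]}$. By interpolation, restricting this word to $T$ maps $V$ onto $\F_p^T$. Let $K$ be the kernel of this map, and put $\gamma=3e_{D_0}$.

We maintain subspaces $A\subseteq B\subseteq V$ with
\begin{equation}\label{eq:sandwich}
A\cap K=0,\qquad B+K=V,
\end{equation}
starting from $A=0$ and $B=V$. Put $\alpha=k_+-\dim A$ and $\beta=\dim B-k_-$. Under (\ref{eq:sandwich}), the image $K'$ of $B\cap K$ in $B/A$ has dimension $\dim B-|T|\le\beta$ and codimension $|T|-\dim A\le\alpha$. We repeat the following pair of steps $\lceil\log k_+\rceil$ times, with independent seeds. Neither step uses any knowledge of $T$.
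\begin{itemize}
\item If $\dim(B/A)>\lfloor3\alpha/2\rfloor+\gamma$, apply the condenser with parameter $\alpha$ to the dual space of $B/A$. Extend the image of its transpose to a subspace of $B/A$ of dimension exactly $\lfloor3\alpha/2\rfloor+\gamma$, and let its preimage be the new $B$. If the condenser is injective on the annihilator of $K'$, then this subspace and $K'$ span the old $B/A$, so (\ref{eq:sandwich}) is preserved.
\item If $\dim(B/A)>\lfloor3\beta/2\rfloor+\gamma$, apply the condenser with parameter $\beta$ to $B/A$. Choose a subspace of its kernel of codimension exactly $\lfloor3\beta/2\rfloor+\gamma$ in $B/A$, and let its preimage be the new $A$. If the condenser is injective on $K'$, then (\ref{eq:sandwich}) is preserved.
\end{itemize}
The dimensions of $A$ and $B$ do not depend on the seeds, and $\dim A\le k_-$ and $\dim B\ge k_+$ hold throughout. Put $\Gamma=\gamma+k_+-k_-$. After a step of the first kind we have $\beta\le\alpha/2+\Gamma$, and after a step of the second kind we have $\alpha\le\beta/2+\Gamma$. Initially $\alpha=k_+$, so in the end $\alpha,\beta\le2\Gamma+1$. With $a=\dim A$ and $b=\dim B$, this gives (\ref{eq:gap}).

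The very first step uses $O(\gamma)$ seed bits. After it, $\dim(B/A)\le3k_+/2+\gamma$. Since $\log\log n\le k_+$, every later step uses $O(\log(k_+/\delta))$ bits. This gives (\ref{eq:seed}). The total failure probability, over all steps and components, is at most $\delta$. Finally, choose a basis of $B$ whose first $a$ vectors span $A$, and let $G_\rho$ send a coordinate vector to the corresponding word. Then (\ref{eq:sandwich}) says that $\rho$ succeeds on $T$.
\end{proof}

For $k_+$ close to $k$, these seeds are too long to be enumerated. We therefore make the seed itself serve a small set of pilot users. Their messages then leave only $2^{O(\lambda)}$ possibilities for it.

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Choose an integer $C$, depending only on $q$, such that Lemma~\ref{lem:nested} gives $|\Omega|\le q^{C\lambda^2}$ whenever $k_+\le k$ and $\delta=k^{-3}$. Put
\begin{equation}
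s=C\lambda^2,\qquad\kappa=1+\big\lceil\sqrt{8s/\epsilon}\,\big\rceil=O(\lambda).
\end{equation}
For large $k$ we have $\kappa\le s\le k/2$. We use three ingredients.

First, for $(\xi,c_0,c_1)\in\F_{2^{4\lambda}}^3$, let the pilot set $I$ consist of the users $u$ for which $c_0+c_1\pi_u(\xi)$ is among the first $\lfloor2^{4\lambda}s/k\rfloor$ field elements. If $\xi$ gives distinct fingerprints on $S$, then the events $u\in I$, $u\in S$, are pairwise independent over the choice of $(c_0,c_1)$. In that case $|S\cap I|$ has mean within $1$ of $s$ and variance at most $s$. By (\ref{eq:finger}) and Chebyshev's inequality,
\begin{equation}\label{eq:pilot}
s-\kappa\le|S\cap I|\le s+\kappa
\end{equation}
holds for all but a fraction $k^{-2}+\epsilon/8\le\epsilon/4$ of the triples.

Second, apply Lemma~\ref{lem:nested} with $k_\pm=s\pm\kappa$ and $\delta=\epsilon/4$. This gives linear maps $G':\Q^{b'}\to\Q^n$ with $s+\kappa\le b'\le s+O(\lambda)$, whose seeds have $O(\log^2\lambda+\lambda)=O(\lambda)$ bits. Let $\tau$ denote such a seed together with a triple $(\xi,c_0,c_1)$, and write $G'_\tau$ and $I_\tau$ accordingly. The set $\mathcal T$ of all $\tau$ satisfies $k\le|\mathcal T|\le2^{O(\lambda)}$.

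Third, apply Lemma~\ref{lem:nested} with $k_\pm=k-s\pm\kappa$ and $\delta=k^{-3}$. This gives linear maps $G:\Q^d\times\Q^{b-d}\to\Q^n$, where $d\le k-s-\kappa$ and $b\ge k-s+\kappa$ are both within $O(\lambda)$ of $k-s$. We let a vector $z\in\Q^{b'}$ select the seed, by reducing it as an integer modulo $|\Omega|$, and we write $G_z$ for the resulting map. As $q^{b'}\ge|\Omega|$, a uniform $z$ selects no seed with probability above $2/|\Omega|$. So at most a fraction $2k^{-3}$ of all $z$ fail on any given set of admissible size.

A label is a triple $\sigma=(\tau,z,y)\in\mathcal T\times\Q^{b'}\times\Q^{b-d}$, numbered in mixed radix. Define
\begin{equation}
\Phi_\sigma(x)_u=\begin{cases}G'_\tau(z)_u,&u\in I_\tau,\\ G_z(x,y)_u,&u\notin I_\tau.\end{cases}
\end{equation}
Then $k-d=O(\lambda^2)$, and $N=|\mathcal T|q^{b'+b-k}$ is an integer between $k$ and $2^{O(\lambda)}$.

Call $\tau$ good if (\ref{eq:pilot}) holds and $G'_\tau$ restricted to $S\cap I_\tau$ is onto. At least a fraction $1-\epsilon/2$ of all $\tau$ are good. Call $\sigma$ good if $\tau$ is good and $z$ succeeds on $S\setminus I_\tau$. Property (a) is then immediate.

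Fix a good $\tau$ and any $w$. Exactly $q^{b'-|S\cap I_\tau|}$ vectors $z$ reproduce $w$ on $S\cap I_\tau$. For each of these that succeeds, exactly $q^{b-|S\setminus I_\tau|}$ pairs $(x,y)$ reproduce $w$ on $S\setminus I_\tau$. By injectivity, these pairs have distinct $y$. Hence $\tau$ contributes $q^{b'+b-k}$ labels to $N(w)$, less a loss of $q^{b-|S\setminus I_\tau|}$ for each of those $z$ that fails. In particular $N(w)\le N$.

A fixed $z$ reproduces $W$ on $S\cap I_\tau$ with probability $q^{-|S\cap I_\tau|}$. So the expected loss, summed over all good $\tau$, is at most $2k^{-3}N$. By Markov's inequality, the loss exceeds $\epsilon N/2$ with probability at most $4/(\epsilon k^3)$. This proves (b).

For (c), run through all $\tau$. For each good $\tau$, enumerate the solutions $z$ of the first linear system. For each successful $z$ among them, enumerate the solutions $(x,y)$ of the second. Goodness and success are checked by counting and Gaussian elimination, and only $2^{O(\lambda)}$ items are enumerated in total. The coordinates of $\Phi_\sigma(x)$ are computable by Lemma~\ref{lem:nested}.
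\end{proof}

\section{Consequences and Limits}\label{sec:cons}

\subsubsection{Uniformly Random Activity}

In the model of \cite{liao}, no upper limit on $n$ is needed.

\begin{corollary}\label{cor:uniform}
Fix $q\ge2$. For all sufficiently large $k$ and all $n\ge k$, there is an explicit DMRA code whose expected length is less than $k\log q+1.6$ when $S$ and $W$ are both uniform.
\end{corollary}

\begin{proof}
Let $n_0=2^{\lceil4\log k\rceil}$. For $n\le n_0$, use Theorem~\ref{thm:main}. Otherwise, apply the code for $n_0$ users to the residues of the users modulo $n_0$, adding one flag bit after the escape prefix. If two active users have the same residue, the encoder escapes and sets the flag. It then sends in unary the least $j^*$ such that the active users are distinct modulo $2^{j^*}$, followed by their residues and messages. This takes $O(kj^*)$ bits. Since $\Pr\{j^*>j\}\le k^22^{-j}$, such collisions contribute $O(k^3n_0^{-1}\log k)=o(1)$ to the expected length. In all other cases (\ref{eq:final}) applies.
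\end{proof}

\subsubsection{Size of the Population}

For a guarantee on every active set, on the other hand, the population cannot be arbitrary.

\begin{proposition}\label{prop:limit}
If $n\ge kq$, then every deterministic DMRA code has an active set $S$ with
\begin{equation}
\bar\ell(S)\ge(1-q^{1-k})\log\log_q(n/k).
\end{equation}
\end{proposition}

\begin{proof}
Let $j=\lfloor\log\log_q(n/k)\rfloor$. A prefix-free code has at most $2^j$ codewords of length at most $j$. Classify the users by what they decode from these codewords. There are at most $q^{2^j}\le n/k$ classes, so some class contains a set $S$ of $k$ users. On $S$, only the $q$ constant message vectors can have codewords of length at most $j$.
\end{proof}

\subsubsection{Almost $k$-wise Independent Arrays}

The priorities also remove the seed from the size of a sample space.

\begin{theorem}\label{thm:space}
Fix $q\ge2$. Let $k$ be sufficiently large, $k\le n\le2^{2^{k^{1/15}}}$, and $2^{-k^{1/15}}\le\epsilon\le1/2$. There is an array over $\Q$ with $n$ columns and at most $q^k/\epsilon^2$ rows, such that a uniformly chosen row, restricted to any $k$ columns, is within total variation distance $\epsilon$ of uniform. Each entry is computable in deterministic time polynomial in $k$ and $\log n$. The threshold on $k$ and the polynomial depend only on $q$.
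\end{theorem}

Any such array needs at least $(1-\epsilon)q^k$ rows.

\begin{proof}
Now put $\lambda=\lceil\log k+\log\log n+\log(1/\epsilon)\rceil=O(k^{1/15})$. Implied constants depend only on $q$. No listing is needed, so we dispense with pilot users.

Apply Lemma~\ref{lem:nested} with $k_\pm=k$ and $\delta=\epsilon/4$. Repeat all seeds equally often, if necessary, so that $|\Omega|\ge\epsilon^{-2}$. Put $d=a$, and take the labels $\sigma=(\rho,y)$ with $\Phi_\sigma(x)=G_\rho(x,y)$. Then $N=|\Sigma|q^{d-k}=|\Omega|q^{b-k}$ lies between $\epsilon^{-2}$ and $2^{O(\lambda^2)}$. For a set $S$ of $k$ columns, call $\sigma$ good if $\rho$ succeeds on $S$. Every $w\in\Q^S$ is fitted by the same number $N'$ of good labels, and $(1-\epsilon/4)N\le N'\le N$.

Use Lemma~\ref{lem:priority} with $t=2$, $h=\lceil\log|\Sigma|\rceil$, $\nu=2(k-d)$ and $r=\lceil\log_qN\rceil$. Choose $\mu=O(\lambda^2)$ large enough that $\mu\ge\nu+2r$, $d\le2^\mu$ and $\eta N^2\le1/100$. As $h^4\mu^3=O(\lambda^{14})=o(d)$, condition (\ref{eq:conditions}) holds. Form the array as in the proof of Theorem~\ref{thm:main}. Choose a multiple $\theta$ of $q^{-r}$ such that $\Lambda=\theta N$ lies in $[1/(2\epsilon^2),1/\epsilon^2]$, and keep the first $\Lambda q^k$ rows.

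The derivation of (\ref{eq:moments}) applies unchanged. With $i=1,2$ it gives
\begin{equation}
|\E Z-\theta N'|\le\eta N,\qquad\E[(Z-\theta N')^2]\le\theta N'+4\eta N^2.
\end{equation}
Write $x_+=\max\{x,0\}=(|x|+x)/2$. Since $\Lambda\ge2$, it follows that
\begin{equation}
\E[(\theta N'-Z)_+]\le\tfrac12\big(\sqrt{\Lambda+0.04}+0.01\big)\le0.51\sqrt\Lambda.
\end{equation}
At least $Z$ of the kept rows agree with $W$ on $S$. The total variation distance from uniform is therefore at most
\begin{equation}
\E[(1-Z/\Lambda)_+]\le\frac\epsilon4+\frac{0.51}{\sqrt\Lambda}\le\Big(\frac14+0.51\sqrt2\Big)\epsilon<\epsilon.
\end{equation}
\end{proof}

\subsubsection{Erasure Correction}

Under the assumptions of Theorem~\ref{thm:main}, fix $\Lambda>0$ and use the first $M=\lfloor\Lambda q^k\rfloor$ rows of its array as a channel code. Suppose that all positions outside a set $S$ of size $k$ are erased, where $S$ is arbitrary but does not depend on the transmitted row. On receiving $w$, the decoder outputs $g(S,w)$. Row $g(S,w)$ restricts to $w$, so exactly $q^k\Pr\{g\le M\}$ of the rows are decoded correctly. By (\ref{eq:tail}), a uniformly chosen row is recovered in polynomial time with probability at least
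\begin{equation}
\frac{1-e^{-(1-\epsilon)\Lambda}}\Lambda-o(1)\ge1-\epsilon-\frac\Lambda2-o(1).
\end{equation}
Any fixed average error probability is thus achieved on every such erasure pattern, while giving up only a constant number of the $k\log q$ received bits.

\section{Conclusion}\label{sec:conclusion}

For independent uniform messages over a fixed alphabet and large $k$, constant overhead in DMRA requires neither an exponential codebook nor shared randomness. For $n\le2^{2^{k^{1/15}}}$, it also requires no model of user activity. The construction offers the encoder polynomially many descriptions of the same messages, and orders them by priorities that are nearly independent on every active set.

Several questions remain. Proposition~\ref{prop:limit} leaves room for explicit codes with $\log\log n$ as large as about $k\log q$, and we reach only $k^{1/15}$. We do not claim that the constant $1.6$ is optimal. The running time, although polynomial, is far from practical. Finally, the construction depends on the messages being uniform, so it does not cover the more general sources of \cite{song}.

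\end{document}
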